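# The Price of Stratification in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Zheng and Fan [13] proposed two ways to obtain a $k$-level cluster tree of small structural entropy: compressing a taller tree, and stratifying a shorter one level by level. Both presuppose that good trees of different heights fit into one hierarchy. In this paper, we ask whether they do, and answer the question for structural entropy, for its combinatorial form cost(SE), and for Dasgupta's cost. Two conditions of Kraft type appear. For nondecreasing $a_k$, every graph has one tree that compresses to each height $k$ within a factor $O(a_k)$ of optimal if and only if $\sum_k 1/a_k<\infty$. For nondecreasing $N$, levels can always be inserted one at a time so that the first $O(N(k))$ of them match the best $k$-level tree, up to a factor independent of the graph, if and only if $\sum_k1/N(k)<\infty$. So $O(k\log^2k)$ levels suffice and $O(k\log k)$ do not. Without extra levels, the worst-case loss is $\Theta((\log n)^{1/3})$ for structural entropy and $\Theta(n^{1/3})$ for Dasgupta's cost.

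## 1 Introduction

A hierarchical clustering describes a graph at several granularities by means of a rooted tree whose leaves are the vertices. Dasgupta [7] made it an optimization problem by charging each edge the size of the smallest cluster that contains its end-points. Charikar and Chatziafratis [3] and Cohen-Addad et al. [5] approximated this cost within $O(\sqrt{\log n})$. These results place no restriction on the height of the tree.

Starting from the structural entropy of Li and Pan [11], Pan, Zheng and Fan [13] replaced the size of a cluster by the logarithm of its volume. They also argued that a useful tree has few levels, and that the data should decide how many. Their algorithm HCSE therefore produces trees of heights $1,2,3,\dots$, each obtained from its predecessor by *stratification*, and stops when the improvements show an inflection. Within a round, a binary tree is built and then reduced in height by *compression*. Compressing one binary tree to a prescribed height is also used in graph pooling [15].

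However, the optimal trees of different heights need not be compatible. A cluster chosen for a $2$-level tree stays in all later trees, where it may waste a level or obstruct better clusters. So there is a question that precedes the design of any heuristic: *how much is lost by requiring one hierarchy to serve all heights?*

The closest earlier work indexes a hierarchy by its number of clusters and compares it with optimal flat clusterings of a metric space. Dasgupta and Long [8] and Lin et al. [12] proved constant bounds, and Arutyunova and Röglin [1] determined the exact constants for $k$-center and $k$-diameter. Chrobak et al. [4] showed that nested sets of $O(k)$ medians can match the best $k$ medians. Successive refinement [9] is the analogous question in source coding. We know of no earlier bound for cluster trees indexed by height.

In this paper, we determine the loss, and in contrast with the metric results it is not constant. For compression we characterize the achievable loss factors, and for stratification the achievable numbers of levels. We also find the exact order of the loss when no extra levels are allowed. The lower bounds hold regardless of running time. On the positive side, for Dasgupta's cost and cost(SE), one tree can be compressed to height $2k$ at four times the optimal $k$-level cost, for all $k$ at once.

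The upper bounds come from taking a maximum of rescaled ultrametrics. We borrow the ultrametric view of cluster trees from Roy and Pokutta [14], doubling from [4, 12], and randomly shifted rounding from work such as [10]. Our placement of levels imitates the usual proof of Kraft's inequality [6].

Section 2 gives the definitions and states the theorems. Section 3 presents the constructions, and Section 4 the lower bounds. Section 5 concludes. The more technical proofs are in the appendices.

## 2 One hierarchy for all heights

In this section, we put the three objectives in a common form and state our results.

### 2.1 Notations

Let $G=(V,E,w)$ be an undirected graph with positive weights, $n\ge2$ vertices and no isolated vertex. Write $d_u$ for the weighted degree of $u$, and $\mathrm{vol}(\alpha)=\sum_{u\in\alpha}d_u$. Logarithms are to base $2$.

We identify a *tree* with a laminar family of subsets of $V$ that contains $V$ and all singletons. Its members with at least two vertices are *clusters*, and those other than $V$ are *proper*. Its *height* is the largest number of clusters containing one vertex. The smallest cluster of $T$ containing $u$ and $v$ is $u\vee_Tv$, or just $u\vee v$.

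A *price* gives a number $f_u(\alpha)$ for each set $\alpha\ni u$ with $|\alpha|\ge2$, nondecreasing in $\alpha$. The cost of a tree is
$$c(T)=\sum_uc_u(T),\qquad c_u(T)=\sum_vw(u,v)f_u(u\vee v).$$
Adding clusters never increases the cost. We study three prices, each with a range parameter $R$.

| Objective | $f_u(\alpha)$ | $c(T)$ | $R$ |
|---|---|---|---|
| cost(Das) | $\lvert\alpha\rvert$ | $2\,$cost(Das) | $n$ |
| cost(SE) | $\log\mathrm{vol}(\alpha)$ | $2\,$cost(SE) | $\log\mathrm{vol}(V)$ |
| structural entropy $\mathcal H$ | $\log(\mathrm{vol}(\alpha)/d_u)$ | $\mathrm{vol}(V)\,\mathcal H^T(G)$ | $\log n$ |

The last row is the identity in the proof of [13, Theorem 2.1]. For cost(SE) we assume that all degrees are at least $1$. The last two objectives have the same optimal trees, but their approximation ratios can differ.

A price is *uniform* if it does not depend on $u$ and takes values in $[1,R]$. The first two prices are uniform, and so is $\mathcal H$ on regular graphs. Upper bounds for uniform prices also hold for $\mathcal H$ on unweighted graphs, up to a constant factor (Appendix C).

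Let $\mathrm{opt}_k$ be the least cost at height at most $k$, and let $\mathrm{opt}=\mathrm{opt}_n$ be the least cost overall. We always have $\mathrm{opt}\ge\mathrm{vol}(V)$. For $\mathcal H$ this follows from
$$f_u(u\vee v)+f_v(u\vee v)\ge\log\frac{(d_u+d_v)^2}{d_ud_v}\ge2.\tag{1}$$

### 2.2 Compression and stratification

A *compression* of a tree $U$ is a tree contained in $U$. A sequence $T_1\subseteq T_2\subseteq\cdots$ is *nested* if each $T_t$ has height at most $t$. It is *stratified* if there are partitions $P_2,P_3,\dots$ of $V$, any two of them comparable under refinement, such that $T_t$ consists of $V$, the singletons and the parts of $P_2,\dots,P_t$. The partitions are called *levels*, and they may coincide.

Thus a round of stratification inserts one flat clustering between two existing levels, while a nested sequence may insert at different places in different branches. The pseudocode of [13] recomputes levels from depths, so when leaves have unequal depths it guarantees only a nested sequence. We treat both notions.

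### 2.3 The price of a common hierarchy

The first theorem describes what compression can achieve.

**Theorem 2.1.** *Let $0<a_1\le a_2\le\cdots$.*

*(a) If $\sum_k1/a_k\le1$, every graph has a tree $U$ that, for every $k$, has a compression of height at most $k$ and cost at most $a_k\mathrm{opt}_k$. This holds for every uniform price, and for $\mathcal H$ with $44a_k$ in place of $a_k$.*

*(b) If $\sum_k1/a_k=\infty$, then for each of the three objectives and every $B>0$ there is a graph on which no tree has, for every $k$, a compression of height at most $k$ and cost at most $Ba_k\mathrm{opt}_k$.*

*(c) For a uniform price, every graph has a tree $U$ that, for every $k$, has a compression of height at most $2k$ and cost at most $4\,\mathrm{opt}_k$.*

In (a) and (c), $U$ can be made binary by adding clusters. For stratification, the same series governs the number of levels.

**Theorem 2.2.** *Let $N(1)\le N(2)\le\cdots$ be positive integers.*

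*(a) If $\sum_k1/N(k)\le1$, every graph has a stratified sequence with $c(T_{16N(k)})\le C_k\mathrm{opt}_k$ for all $k$. Here $C_k=4$ for a uniform price and $C_k=176k^2$ for $\mathcal H$.*

*(b) If $\sum_k1/N(k)=\infty$, then for each of the three objectives there are constants $K,\varepsilon>0$ and graphs with $R\to\infty$ on which every stratified sequence has $c(T_{N(k)})\ge R^\varepsilon\mathrm{opt}_k$ for some $k\le K$.*

*(c) Every graph has a nested sequence with $c(T_{8k})\le C_k\mathrm{opt}_k$ for all $k$.*

The intuition is that different parts of a graph need their next level in different places. The first $N(k)$ levels form a grid of mesh $1/N(k)$. Moving the $k$-th level that a part needs onto this grid uses up to $1/N(k)$ of the available room.

Finally, we allow no extra levels. The *ratio* of a sequence is $\max_kc(T_k)/\mathrm{opt}_k$.

**Theorem 2.3.** *The best achievable ratio has the following worst-case order. Each upper bound holds for all graphs, and each lower bound holds on a family with $R\to\infty$.*

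| | nested, with $T_2$ optimal | stratified | nested |
|---|---|---|---|
| cost(Das), cost(SE) | $\Theta(R^{1/2})$ | $\Theta(R^{1/3})$ | $\Theta(R^{1/4})$ |
| $\mathcal H$ | $\Theta(R^{1/2})$ | $\Theta(R^{1/3})$ | $\Theta(R^{1/3})$ |

*The lower bound in the first column persists with any number of extra levels.*

So even a perfect first round can be a mistake that no later round repairs.

## 3 Our constructions

In this section, we prove all the upper bounds.

### 3.1 Merging trees through ultrametrics

For an ultrametric $q$ on $V$, the balls $B_q(u,r)=\{v:q(u,v)<r\}$ with $r>0$ form a tree $U_q$, which does not change when $q$ is rescaled. Put $\|q\|=\sum_{u,v}w(u,v)q(u,v)$, summing over ordered pairs. A pointwise maximum of ultrametrics is an ultrametric, and its norm is at most the sum of their norms.

For a uniform price, a tree $S$ defines the ultrametric $p_S(u,v)=f(u\vee_Sv)$, and $\|p_S\|=c(S)$. To include $\mathcal H$, we generalize this definition. *Bids* on $S$ are positive numbers $\theta_u(\beta)\ge f_u(\beta)$, for clusters $\beta\ni u$ of $S$, nondecreasing in $\beta$. For $u\ne v$, let $p_S(u,v)$ be the largest of the bids $\theta_u(\beta),\theta_v(\beta)$, where $\beta$ ranges over $u\vee_Sv$ and all common clusters on which the two bids differ. For uniform prices we always take $\theta=f$, which recovers the first definition.

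**Lemma 3.1.** *The function $p_S$ is an ultrametric. For every ultrametric $q\ge p_S$, the tree $U_q$ has a compression $M$, of height at most that of $S$, with*
$$f_u(u\vee_Mv)\le q(u,v)\qquad\text{for all }u\neq v.$$

*Proof.* Write $\beta_u$ for the child of $\beta$ that contains $u$. The *$r$-record* of $u$ is the set of triples $(\beta,\theta_u(\beta),\beta_u)$ with $\theta_u(\beta)\ge r$. Since bids are monotone, $p_S(u,v)<r$ if and only if $u$ and $v$ have the same $r$-record. This is an equivalence relation for every $r$, so $p_S$ is an ultrametric.

Let $M$ consist of $V$, the singletons and all balls $B_q(u,\theta_u(\beta))$. If $v$ lies in such a ball, then $u$ and $v$ have the same $\theta_u(\beta)$-record. Hence $v\in\beta_u$, and the ball equals $B_q(v,\theta_v(\beta))$. So there is at most one chosen ball containing $v$ for each cluster of $S$ containing $v$, and the lowest such cluster gives $\{v\}$. Counting $V$, we obtain the height bound.

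Given $u\ne v$, let $\beta\ni u$ be the largest cluster of $S$ with $\theta_u(\beta)\le q(u,v)$. It exists because $u\vee_Sv$ qualifies. If $\beta$ has a parent $\beta^-$, then $v\in B_q(u,\theta_u(\beta^-))\subseteq\beta$. So in all cases $u\vee_Mv\subseteq\beta$, and its price is at most $\theta_u(\beta)\le q(u,v)$. $\square$

Doubling the height takes the square root of a loss.

**Lemma 3.2.** *Let the price be uniform, let $q\ge p_S$ for some tree $S$, and let $\rho\ge1$. Suppose that $M\subseteq U_q$ has height $h$ and that $f(u\vee_Mv)\le\rho^2q(u,v)$ for all $u\ne v$. Then some tree $M'$ with $M\subseteq M'\subseteq U_q$ has height at most $2h$ and cost at most $\rho\|q\|$.*

*Proof.* Every set $\alpha$ with $|\alpha|\ge2$ satisfies $f(\alpha)\le\mathrm{diam}_q(\alpha)$, because the smallest cluster of $S$ containing $\alpha$ is $u\vee_Sv$ for some $u,v\in\alpha$. So for a cluster $\alpha\in M$, the balls $B_q(u,f(\alpha)/\rho)$ with $u\in\alpha$ partition $\alpha$. Adding these balls for every $\alpha$ at most doubles the height.

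Let $\alpha=u\vee_Mv$. If $q(u,v)\ge f(\alpha)/\rho$, the pair pays at most $\rho q(u,v)$. Otherwise it lies in an added ball, whose price is at most $f(\alpha)/\rho\le\rho q(u,v)$. $\square$

For structural entropy we need the following lemma, proved in Appendix C.

**Lemma 3.3.** *For $\mathcal H$, every tree $S$ of height at most $h$ has bids with $\|p_S\|\le6c(S)+8h\,\mathrm{opt}$.*

From now on, $p_k$ denotes the ultrametric of an optimal tree of height at most $k$. For $\mathcal H$ it uses the bids of Lemma 3.3.

*Proof of Theorem 2.1(a).* For a uniform price, let
$$q=\max_{k\le n}\frac{p_k}{a_k\mathrm{opt}_k},\qquad U=U_q.$$
Then $\|q\|\le\sum_k1/a_k\le1$. Lemma 3.1, applied to $a_k\mathrm{opt}_k\,q\ge p_k$, gives the required compression. For $k>n$, use the one for $n$.

For $\mathcal H$, put $i(k)=\lfloor\log(\mathrm{opt}_k/\mathrm{opt})\rfloor$, and keep in the maximum only the least $k$ for each value of $i(k)$. Monotonicity gives $k/a_k\le1$. Summing over the kept indices,
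$$\|q\|\le\sum_k\Big(\frac6{a_k}+8\cdot2^{-i(k)}\Big)\le22.$$
For every $k$ there is a kept $k'\le k$ with $\mathrm{opt}_{k'}\le2\,\mathrm{opt}_k$. Its compression costs at most $22a_{k'}\mathrm{opt}_{k'}\le44a_k\mathrm{opt}_k$. $\square$

*Proof of Theorem 2.1(c).* For $i\ge0$, let $k_i$ be the least height with $\mathrm{opt}_{k_i}\le2^i\mathrm{opt}$. Put $q=\max_i4^{-i}p_{k_i}$ and $U=U_q$. Then $q\ge p_{k_0}$ and $\|q\|\le2\,\mathrm{opt}$.

Apply Lemma 3.1 to $4^iq$, and then Lemma 3.2 with $\rho=2^i$. We get a compression of height at most $2k_i$ and cost at most $2^{i+1}\mathrm{opt}$. Given $k$, take the least $i\ge0$ with $\mathrm{opt}_k\le2^i\mathrm{opt}$. Then $k_i\le k$ and $2^{i+1}\mathrm{opt}\le4\,\mathrm{opt}_k$. $\square$

### 3.2 Assigning clusters to levels

Let $J=\lceil\log n\rceil$. For $1\le j\le J$, let $M_j$ be the compression of $U$ that competes with $\mathrm{opt}_{2^j}$. We use Theorem 2.1(c) for a uniform price, and Theorem 2.1(a) with $a_k=k(k+1)$ for $\mathcal H$. Each $M_j$ has height at most $2^{j+1}$, and $M=\bigcup_jM_j$ is a tree. For $k\ge2$ and $j=\min(\lceil\log k\rceil,J)$, we have
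$$k>2^{j-1}\qquad\text{and}\qquad c(M_j)\le C_k\mathrm{opt}_k.\tag{2}$$

**Algorithm 1: Stratify.** *Input:* $M_1,\dots,M_J$ and $N$. *Output:* levels $P_2,P_3,\dots$

1. Let $m_j$ be the least power of two that is at least $8N(2^{j-1}+1)$.
2. Give $V$ position $0$ and each singleton position $1$.
3. Visit the proper clusters $\alpha$ of $M$ from the top. Take the least $j$ with $\alpha\in M_j$. The position of $\alpha$ is the least multiple of $1/m_j$ that exceeds the position of its parent in $M$.
4. For $0<y<1$, let $P(y)$ consist of the maximal members of $M$ with position at least $y$.
5. Output $P(\frac12),P(\frac14),P(\frac34),P(\frac18),P(\frac38),\dots$, in order of increasing denominator.

*Proof of Theorem 2.2(a) and (c).* The case $k=1$ is trivial. A vertex lies in fewer than $2^{j+1}$ proper clusters of $M_j$, so the position of every cluster is less than
$$\sum_j\frac{2^{j+1}}{m_j}\le\sum_j\frac{2^{j-2}}{N(2^{j-1}+1)}\le\sum_j\ \sum_{2^{j-2}<k\le2^{j-1}}\frac1{N(k)}\le1.$$
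Thus positions increase strictly from the root to the leaves. The $P(y)$ are partitions that become finer as $y$ grows, and a proper cluster of position $y$ is a part of $P(y)$. Hence $M_j\subseteq T_{m_j}$. In (2) we have $m_j\le16N(k)$, which proves (a).

For (c), let $T_t$ be the union of the $1$-level tree and all $M_j$ with $2^{j+2}\le t$. Its height is at most $t$, and in (2) we have $2^{j+2}<8k$. $\square$

For a uniform price, the constructions above use optimal trees only as benchmarks. Given any trees $S_1,\dots,S_n$ of nonincreasing cost, with $S_k$ of height at most $k$, they take polynomial time per output tree and give the same guarantees with $c(S_k)$ in place of $\mathrm{opt}_k$. So they can be applied to the outputs of any heuristic.

### 3.3 Sequences without extra levels

**Lemma 3.4.** *For a uniform price or $\mathcal H$, and every $\tau\ge1$, there is a partition $Q_\tau$ whose non-singleton parts have all prices at most $2\tau$, and which separates ordered pairs of total weight at most $3\,\mathrm{opt}/\tau$. Moreover, ordered pairs of total weight $W$ cost at most $RW+\mathrm{opt}$ in any tree.*

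For a uniform price, take the maximal clusters of price at most $\tau$ in an optimal tree, together with the remaining singletons. Every separated pair pays more than $\tau$ in that tree, which gives the weight bound. The last assertion is immediate. The case of $\mathcal H$ is in Appendix C.

*Proof of the upper bounds in Theorem 2.3.* Since $\mathrm{vol}(V)\le\mathrm{opt}$, the $2$-level tree given by $Q_\tau$ costs $O(\tau+R/\tau)\,\mathrm{opt}$. So $\mathrm{opt}_2=O(R^{1/2})\,\mathrm{opt}$, and keeping an optimal $2$-level tree forever proves the first column.

The same sequence proves the second column if $\mathrm{opt}_2\le R^{1/3}\mathrm{opt}$. Otherwise let $P_2=Q_{R^{2/3}}$, and let $P_3=P_4=\cdots$ be the common refinement of $P_2$ and $Q_{R^{1/3}}$. Then $c(T_2)=O(R^{2/3})\,\mathrm{opt}=O(R^{1/3})\,\mathrm{opt}_2$, and
$$c(T_3)=O\Big(R^{1/3}+\frac{R^{2/3}}{R^{1/3}}+\frac R{R^{2/3}}\Big)\mathrm{opt}=O(R^{1/3})\,\mathrm{opt}.$$
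This also covers the third column for $\mathcal H$.

Now let the price be uniform and put $\rho=R^{1/4}$. Any tree can be compressed to height at most $2$ at a loss of a factor $\rho^2$, by keeping the root and the maximal clusters of price at most $\rho^2$. In particular $r=\mathrm{opt}_2/\mathrm{opt}\le\rho^2$.

**Case 1:** $\mathrm{opt}_2\ge\rho\,\mathrm{opt}_3$. Let $T_3=T_4=\cdots$ attain $\mathrm{opt}_3$, and let $T_2$ be the compression just described. Then $c(T_2)\le\rho\,\mathrm{opt}_2$ and $c(T_3)\le\mathrm{opt}_2/\rho\le\rho\,\mathrm{opt}$.

**Case 2:** $\mathrm{opt}_2<\rho\,\mathrm{opt}_3$. Put $q=\max(p_n,p_2/r)$, so that $\|q\|\le2\,\mathrm{opt}$. Lemma 3.1, applied to $rq$, gives a tree $T_2=T_3$ of height at most $2$ and cost at most $2\,\mathrm{opt}_2\le2\rho\,\mathrm{opt}_3$. Lemma 3.2 extends it to $T_4=T_5=\cdots$, of cost at most $2\sqrt r\,\mathrm{opt}\le2\rho\,\mathrm{opt}$. $\square$

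## 4 Lower bounds on synthetic networks

Our basic examples are noiseless hierarchical block models, in which the weight of a pair depends only on its least common ancestor in a planted tree.

### 4.1 Ladders

Put $\varphi(s)=s$ for cost(Das), and $\varphi(s)=\log s$ for the other two objectives. Let $n_0\to\infty$ through powers of two, and let $L=\varphi(n_0)$. Asymptotic notation refers to this limit, with all other parameters fixed. Every graph below has $R=\Theta(L)$.

For $0\le x<1$, let $s(x)$ be the least power of two $s\ge2$ with $\varphi(s)\ge L^x$. The *$x$-blocks* are the consecutive intervals of length $s(x)$ that partition $\{1,\dots,n_0\}$. Adding the *rung* $(x,y)$ means adding weight $L^{-y}/(s(x)-1)$ to every pair inside an $x$-block. Each vertex thus gains degree $L^{-y}$. *Rung $x$* means rung $(x,x)$, so rung $0$ is a perfect matching of unit weight.

A *ladder* consists of rung $0$ and a bounded number of rungs with $y>0$. Its degrees are $1+o(1)$, so $f_u(\alpha)=\Theta(\varphi(|\alpha|))$ for all three objectives. Rung $(x,y)$ costs $O(n_0L^{x'-y})$ in any tree that contains the $x'$-blocks for some $x'\ge x$, and $O(n_0L^{1-y})$ in every tree. Conversely, a cheap vertex must have a cluster near each rung.

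**Lemma 4.1.** *Let $u$ lie on a rung $(x,y)$, and suppose that the degrees in its $x$-block are at least $1$ and equal up to a factor $1+o(1)$. In a tree $T$, let $\alpha$ be the smallest cluster containing $u$ and more than half of this block. Then*
$$\Omega(L^x)\le f_u(\alpha)\le2L^yc_u(T).$$

*Proof.* The first bound holds because $\alpha$ contains more than $s(x)/2$ vertices of the block. The child of $\alpha$ containing $u$ misses at least half of the block. So edges at $u$ of total weight at least $L^{-y}/2$ pay at least $f_u(\alpha)$. $\square$

We combine this with Markov's inequality in the following form. Given a bounded number of trees, every set of $\Omega(n_0)$ vertices contains a vertex $u$ with $c_u(T)=O(c(T)/n_0)$ for all these trees at once.

### 4.2 The exponents 1/3 and 1/4

*Proof of the stratified lower bound in Theorem 2.3.* Take the disjoint union of a ladder $A$ with rungs $0,\frac13$ and a ladder $B$ with rungs $0,\frac23$. Using the blocks of all rungs gives $\mathrm{opt}_3=O(n_0)$. Using the $\frac13$-blocks of $A$ and the $0$-blocks of $B$ gives $\mathrm{opt}_2=O(n_0L^{1/3})$.

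Suppose that the ratio is $o(L^{1/3})$ along a subsequence. Choose $a\in A$ and $b\in B$ that each cost $o(L^{1/3})$ in $T_3$ and $o(L^{2/3})$ in $T_2$, and apply Lemma 4.1.

In $T_3$, vertex $a$ has a cluster of price $o(L^{1/3})$, and one of price between $\Omega(L^{1/3})$ and $o(L^{2/3})$. These are its two proper clusters. In $T_2$ it has a cluster of price between $\Omega(L^{1/3})$ and $o(L)$. So its part in $P_2$ is the larger of the two.

In $T_3$, vertex $b$ has a cluster of price $o(L^{1/3})$, and one of price between $\Omega(L^{2/3})$ and $o(L)$. In $T_2$ it has a cluster of price $o(L^{2/3})$. So its part in $P_2$ is the smaller of the two. Hence $P_2$ and $P_3$ are incomparable, a contradiction. $\square$

*Proof of the lower bound $\Omega(R^{1/4})$.* Take one ladder with rungs $(0,0)$, $(\frac14,\frac12)$ and $(\frac12,\frac34)$. The $0$-blocks and $\frac12$-blocks give $\mathrm{opt}_3=O(n_0)$, and the $\frac14$-blocks give $\mathrm{opt}_2=O(n_0L^{1/4})$.

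If the ratio is $o(L^{1/4})$, some vertex costs $o(L^{1/4})$ in $T_3$ and $o(L^{1/2})$ in $T_2$. By the first and third rungs, it has two proper clusters in $T_3$, of prices $o(L^{1/4})$ and $\Omega(L^{1/2})$. In $T_2$, the first two rungs each give a proper cluster, and these must coincide. The price of this cluster is both $o(L^{1/2})$ and $\Omega(L^{1/4})$. So it is not in $T_3$, a contradiction. $\square$

The two remaining lower bounds of Theorem 2.3 are proved in Appendix B.

### 4.3 Necessity of the Kraft condition

**Lemma 4.2.** *Let $\Pi_1,\dots,\Pi_m$ be partitions of a nonempty set, each refining the previous one, where $\Pi_i$ has $g_i<\infty$ parts. Let $n_i$ be positive integers with $\sum_in_i/g_i\ge1$. Then the set can be partitioned using at most $n_i$ parts chosen from $\Pi_i$ for each $i$.*

*Proof.* We use induction on $m$. If $n_1\ge g_1$, take $\Pi_1$. Otherwise $m\ge2$. Remove $n_1$ uniformly random parts of $\Pi_1$. The number $g_i'\ge1$ of remaining parts of $\Pi_i$ has mean $(1-n_1/g_1)g_i$. By Jensen's inequality,
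$$\mathbb E\sum_{i\ge2}\frac{n_i}{g_i'}\ge\frac{\sum_{i\ge2}n_i/g_i}{1-n_1/g_1}\ge1.$$
So for some choice the induction hypothesis applies to the remainder. $\square$

*Proof of Theorem 2.2(b).* Put $k_i=2^{i+1}$. By Cauchy condensation, we can fix $m$ with $\sum_{i=1}^m2^i/N(k_i)\ge1$. Let $\ell_i=2^{-(m+3)i}$, $K=k_m$ and $\varepsilon=\ell_m/4$. Then
$$\sum_{i<l\le m}2^l\ell_l\le\ell_i/4\qquad(0\le i\le m).\tag{3}$$

Consider the words $\sigma=\sigma_1\cdots\sigma_r$ over $\{1,\dots,m\}$ in which each letter $i$ occurs at most $2^i$ times. For each word, form the ladder with rungs $x_0=0$ and $x_t=\ell_{\sigma_1}+\dots+\ell_{\sigma_t}$ for $1\le t\le r$. By (3), $x_r\le1/4$. Let $G$ be the disjoint union of these ladders.

To bound $\mathrm{opt}_{k_i}$, use in each ladder the $x_r$-blocks, and the $x_{t-1}$-blocks for all $t$ with $\sigma_t\le i$. Counting the root, the height is at most $k_i$. By (3), every rung has a used exponent at most $\ell_i/4$ above it. Hence $\mathrm{opt}_{k_i}=O(n_0L^{\ell_i/4})$.

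Suppose that a stratified sequence has $c(T_{N(k_i)})<R^\varepsilon\mathrm{opt}_{k_i}$ for all $i\le m$. Then each ladder has a vertex $u$ of cost $O(L^{\ell_i/2})$ in $T_{N(k_i)}$ for all $i$. Apply Lemma 4.1 to rung $x_{t-1}$, with $i=\sigma_t$. It gives a cluster $\alpha_t\ni u$ of price between $\Omega(L^{x_{t-1}})$ and $o(L^{x_t})$. So for large $n_0$, every word has a chain
$$\alpha_1\subsetneq\dots\subsetneq\alpha_r\subsetneq V,\qquad\alpha_t\in T_{N(k_{\sigma_t})}.\tag{4}$$

Place the levels $P_2,\dots,P_{N(K)}$ at distinct points of $(0,1)$, with finer levels to the left. The levels of $T_{N(k_i)}$ cut $(0,1]$ into a partition $\Pi_i$ with $N(k_i)$ intervals. By Lemma 4.2 with $n_i=2^i$, there are points $0=y_0<\dots<y_r=1$ and one of our words $\sigma$ such that $(y_{t-1},y_t]\in\Pi_{\sigma_t}$ for all $t$.

Take the chain (4) for this word. Let $z_t$ be the point of a level of $T_{N(k_{\sigma_t})}$ that has $\alpha_t$ as a part. Then $0<z_1<\dots<z_r<1$, and $z_t\notin(y_{t-1},y_t)$. By induction $z_t\ge y_t$ for all $t$. This gives $z_r\ge1$, a contradiction. $\square$

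The proof of Theorem 2.1(b) is longer and is given in Appendix A. The idea is to attach several regions to a common hub, in such a way that each region must be detached for the sake of a different height. A single tree detaches them in some order, so detaching one region also pays for all the earlier ones.

## 5 Conclusions and future discussions

In this paper, we measure the loss caused by drawing cluster trees of all heights from one hierarchy. Summability of reciprocals characterizes both the loss factors of compression and the level counts of stratification. Without extra levels, the worst-case loss of stratification is the cube root of the range of the objective, and committing to an optimal first round raises it to the square root.

Three questions remain. The first is whether the factor $C_k$ can be an absolute constant for structural entropy with arbitrary weights, as it is on regular and on unweighted graphs. The second is whether our lower bounds, which use weights, hold with the same orders on unweighted graphs. The third is to find the least constant that can replace $8$ in Theorem 2.2(c).

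## A Proof of Theorem 2.1(b)

We are given a nondecreasing sequence with $\sum_k1/a_k=\infty$, and a constant $B$. Put $k_j=2j+2$ and $\omega_j=1/a_{k_j}$. Fix a power of two $m\ge2$ such that $\omega=\sum_{j=1}^m\omega_j>18B$. Let $e_j=(10m)^{-j}$, so that
$$(2j+2)e_j\le\tfrac25e_{j-1}\qquad(1\le j\le m).\tag{5}$$

The graph is built in three steps.

1. Take the ladder with rungs $0,\frac12+e_1,\dots,\frac12+e_m$.
2. Split each $\frac12$-block into $m$ equal intervals, colored $1,\dots,m$. On the vertices of color $j$, add the rungs $2e_j,4e_j,\dots,2je_j$. Their blocks are monochromatic for large $n_0$. Together with rung $0$, these are the *low rungs* of color $j$.
3. For each $\frac12$-block $X$, add a *hub*, joined to each vertex of color $j$ in $X$ with weight $\omega_jL^{-1/2}$, for every $j$.

A hub has degree $o(|X|)$, and this degree is at least $1$ when $\varphi=\log$. All other degrees are $1+o(1)$. Write
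$$s_j=s(\tfrac12+e_j),\qquad Z_j=\frac{n_0}mL^{-1/2}\varphi(s_j)=\Theta(n_0L^{e_j}).$$

**Claim A.1.** $\mathrm{opt}_{k_j}\le(2+o(1))\,\omega_jZ_j$.

*Proof.* Use the following clusters:

- the $(\frac12+e_l)$-blocks together with their hubs, for $l\le j$;
- for each $X$, its hub together with its vertices of colors other than $j$;
- the blocks of all low rungs of each color $i\le j$;
- the $2ie_i$-blocks of each color $i>j$.

Counting the root, the height is at most $2j+2$.

The rungs whose blocks are used cost $O(n_0)$, and so do the hub edges to colors other than $j$. A rung $\frac12+e_l$ with $l>j$ costs $O(n_0L^{e_j-e_l})$. The low rungs of a color $i>j$ cost $O(n_0L^{2ie_i})$. By (5), all these amounts are $o(Z_j)$. The hub edges to color $j$ have total weight $\omega_jL^{-1/2}n_0/m$, and they pay at most $(1+o(1))\varphi(s_j)$ at each end. $\square$

Suppose that a tree $U$ has compressions $M_j$, for $j\le m$, of height at most $k_j$ and cost at most $Ba_{k_j}\mathrm{opt}_{k_j}$. Then $c(M_j)\le3BZ_j$ for large $n_0$. Call a vertex $u$ of color $j$ *good* if $c_u(M_j)\le L^{3e_j/2}$. Only $o(n_0)$ colored vertices are not good.

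**Claim A.2.** *A cluster of $M_j$ that contains a good vertex of color $j$ has either $o(s(\frac12))$ vertices or more than $s_j/2$ vertices.*

*Proof.* Apply Lemma 4.1 to the $j+1$ low rungs of that vertex and to the rungs $\frac12+e_j,\dots,\frac12+e_1$. By (5), these exponents and the exponent $1$ of the root are at least $2e_j$ apart. So we get $2j+1$ distinct proper clusters, and the height bound leaves room for no others. The first $j+1$ have price $O(L^{2/5})$, and hence size $o(s(\frac12))$. The others have more than $s_j/2$ vertices. $\square$

For the hub $z$ of a block $X$, let $\gamma_j(z)$ be the largest member of $M_j$ that contains $z$ and has at most $s_j/2$ vertices. By Claim A.2, it contains $o(|X|)$ good vertices of color $j$. The sets $\gamma_1(z),\dots,\gamma_m(z)$ all belong to $U$, so they form a chain.

If $\gamma_j(z)\subseteq\gamma_i(z)$, then all but $o(|X|)$ of the good vertices $u$ of color $i$ in $X$ lie outside $\gamma_j(z)$. For each of these, $u\vee_{M_j}z$ has more than $s_j/2$ vertices, so its price for $u$ is at least $\varphi(s_j)/3$. Averaging over a uniformly random hub, we obtain
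$$3B\ge\frac{c(M_j)}{Z_j}\ge\frac13\,\mathbb E_z\sum_{i:\,\gamma_j(z)\subseteq\gamma_i(z)}\omega_i-o(1).$$
Multiply by $\omega_j$ and sum over $j$. Because the sets form a chain, every unordered pair $\{i,j\}$, including $i=j$, is counted at least once. Hence $3B\omega\ge\omega^2/6-o(1)$, which contradicts $\omega>18B$. $\square$

## B The remaining lower bounds of Theorem 2.3

**Lemma B.1.** *For $\mathcal H$, there are graphs with $R\to\infty$ on which every nested sequence has ratio $\Omega(R^{1/3})$.*

*Proof.* Take the ladder $A$ with rungs $0,\frac13$, and multiply its weights by $D=s(\frac23)$. For each $\frac13$-block $X$, add $D|X|$ new vertices, matched in pairs with unit weight. Join each of them to every vertex of $X$ by a *cross edge* of weight $L^{-2/3}/|X|$. Old degrees are $(1+o(1))D$, and new degrees are $1+o(1)$.

A block together with its new vertices has price $O(L^{1/3})$ for old vertices and $O(L^{2/3})$ for new ones. These clusters and all the matched pairs give $\mathrm{opt}_3=O(Dn_0)$. The blocks $X$ and the new pairs give $\mathrm{opt}_2=O(Dn_0L^{1/3})$.

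Suppose that the ratio is $o(L^{1/3})$. Apply Markov's inequality to a uniformly random cross edge $(a,b)$ with $a$ old. Some such edge satisfies
$$c_a(T_3)=o(DL^{1/3}),\quad c_a(T_2)=o(DL^{2/3}),\quad c_b(T_2)=o(L^{2/3}),\quad f_b(a\vee_{T_3}b)=o(L).$$
The argument for $a$ in Section 4.2 applies with the weights scaled by $D$. It shows that the larger proper cluster $\alpha$ of $a$ in $T_3$ belongs to $T_2$. Since $a\vee_{T_3}b$ is proper, $b\in\alpha$. So $\alpha$ is the only proper cluster of $b$ in $T_2$, and $c_b(T_2)\ge\log(D/2)=\Omega(L^{2/3})$. This is a contradiction. $\square$

**Lemma B.2.** *For each of the three objectives, there are graphs with $R\to\infty$ on which every tree containing an optimal $2$-level tree costs $\Omega(R^{1/2})\,\mathrm{opt}_3$.*

*Proof.* Take the ladder with rungs $0,\frac12$, and halve the weights of rung $\frac12$. Call its blocks *rows*, and put $s=s(\frac12)$. By [2], there is a constant $0<\eta\le1$ such that every large enough set carries a $4$-regular graph in which each set $Y$ of at most half the points is left by at least $4\eta|Y|$ edges. Place such a graph on the rows, and repeat each edge $s/8$ times.

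Assign the $s/2$ matched pairs of each row bijectively to the edges at that row. Each edge then determines a *quadruple*, made of two pairs from different rows. Join these two pairs by four edges of weight $10/L$. The resulting graph is regular, and the pairs and rows give $\mathrm{opt}_3=O(n_0)$.

We first show that the quadruples form the unique optimal $2$-level tree. Suppose that the smallest cluster of $u$ has $t$ vertices and receives weight $I$ from $u$. By regularity, $c_u$ equals a constant minus $g=(L-\varphi(t))I$. For the quadruple of $u$, write these values as $I^*$ and $g^*$. Then $1+20/L\le I^*=1+o(1)$.

Put $\psi(t)=\frac12L^{1/2}\min(t,s-1)/(s-1)$. Any $t$ vertices receive weight at most $\psi(t)/L$ from $u$ through the row edges. For large $n_0$, concavity of $\varphi$ gives $\psi(t-1)\le\varphi(t)$, and $\psi(t-4)<\varphi(t)-\varphi(4)$ when $t>4$. If the cluster strictly contains the quadruple, then
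$$g\le(L-\varphi(t))I^*+\psi(t-4)<g^*.$$
If it misses a vertex of the quadruple, then
$$g\le(L-\varphi(t))(I^*-10/L)+\psi(t-1)\le LI^*-10<g^*.$$
This proves uniqueness.

Now take any tree that contains the quadruples. Its maximal members $\alpha$ of size at most $n_0/4$ are unions of quadruples, and they partition $V$. Edges between them pay $\Omega(L)$.

Let $z_r$ be the fraction of row $r$ that lies in $\alpha$, and put $Y=\{r:z_r>1-\eta/2\}$. This set has at most half of the rows. At least $\eta|Y|s/2$ quadruples join $Y$ to other rows, and at most $\eta|Y|s/4$ of them lie outside $\alpha$. So $\sum_{r\notin Y}z_r\ge\eta|Y|/2$, and therefore
$$\sum_rz_r(1-z_r)\ge\frac\eta2\sum_{r\notin Y}z_r\ge\frac{\eta^2}6\sum_rz_r.$$
Thus row edges of weight $\Omega(L^{-1/2}|\alpha|)$ leave $\alpha$, and the tree costs $\Omega(n_0L^{1/2})$. $\square$

## C Structural entropy with unequal degrees

In this appendix the price is that of $\mathcal H$, and $\xi$ is uniform in $[0,1)$. Put $\delta(u,v)=|\log d_u-\log d_v|$. For every set $\beta\ni u,v$ we have $\delta(u,v)=|f_u(\beta)-f_v(\beta)|\le f_u(\beta)+f_v(\beta)$. Applying this in an optimal tree gives
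$$\sum_{u,v}w(u,v)\delta(u,v)\le2\,\mathrm{opt}.\tag{6}$$

*Proof of Lemma 3.3.* Let $\theta_u(\beta)$ be $1+f_u(\beta)$, rounded up to the set $\{2^{i+\xi}:i\in\mathbb Z\}$. By (1), both bids on $\beta=u\vee v$ are at most $3(f_u(\beta)+f_v(\beta))$.

For any common cluster $\beta$, let $x=1+\max(f_u(\beta),f_v(\beta))$ and $\delta=\delta(u,v)$. Both bids are at most $2x$. They differ with probability at most
$$\min\{1,-\log(1-\delta/x)\}\le2\delta/x.$$
There are at most $h$ common clusters, so
$$\mathbb E\,p_S(u,v)\le3\big(f_u(u\vee v)+f_v(u\vee v)\big)+4h\,\delta(u,v).$$
Sum over ordered pairs with their weights, use (6), and fix a value of $\xi$ that is no worse than the mean. $\square$

*Proof of Lemma 3.4 for $\mathcal H$.* Let $b_u$ be $\tau+\log d_u$, rounded up to the set $\tau(\mathbb Z+\xi)$. Put distinct vertices $u,v$ in the same part if $b_u=b_v$ and $\mathrm{vol}(u\vee v)\le2^{b_u}$ in a fixed optimal tree. This defines a partition, and all prices of its parts are at most $2\tau$.

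A separated pair has either $b_u\ne b_v$, which happens with probability at most $\delta(u,v)/\tau$, or $f_u(u\vee v)>\tau$. By (6), the expected separated weight is at most $3\,\mathrm{opt}/\tau$.

For the last assertion, $f_u(V)\le\log n+\mathrm{vol}(V)/(nd_u)$. The second term contributes at most $\mathrm{vol}(V)\le\mathrm{opt}$ over all ordered pairs. $\square$

Finally, we justify the remark on unweighted graphs in Section 2.1. Fix a tree $T$ and a vertex $u$. Ordering the other vertices $v$ by $u\vee v$ gives
$$\sum_{v\neq u}\frac{d_v}{\mathrm{vol}(u\vee v)^{3/2}}\le\int_{d_u}^\infty x^{-3/2}\,dx=\frac2{\sqrt{d_u}}.$$
So $\mathbb E\big[d_u^{3/2}d_v/\mathrm{vol}(u\vee v)^{3/2}\big]\le2$ for a uniformly random ordered edge $(u,v)$. Jensen's inequality yields $\mathbb E\log d_u\le1+\frac32\mathcal H^T(G)$. Since $\mathcal H^T(G)\ge1$ by (1), we conclude that
$$\mathcal H^T(G)\le\mathbb E\log\mathrm{vol}(u\vee v)\le\tfrac72\,\mathcal H^T(G).$$
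Thus on an unweighted graph, the cost $c(T)$ for $\mathcal H$ is within a factor $7/2$ of that for the uniform price of cost(SE).
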